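# Linear Output Feedback Stabilization of Asymptotically Linear Reaction-Diffusion PDEs: Two Critical Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the global stabilization of a 1-D semilinear reaction-diffusion PDE by a finite-dimensional, strictly proper, linear time-invariant (LTI) controller. The control acts at one end and the Dirichlet trace is measured at the other. The nonlinearity is unknown, globally Lipschitz, and possibly time-varying. At zero, it is assumed to have a time-invariant asymptotic expansion whose remainder of order $J$ is at most $k^Je^{J^\gamma}|z|^J$. At infinity, it is assumed to differ from a time-invariant linear function by at most $k\exp(\log^\alpha|z|)$. If $\gamma<3/2$ and $\alpha<1/3$, then for every size $k$ one controller globally stabilizes the whole class at any prescribed exponential rate. If $\gamma>3/2$ or $\alpha>1/3$, no such controller stabilizes the whole class when $k$ is large.

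## I. Introduction

Linear reaction-diffusion PDEs can be stabilized from the boundary by backstepping [2] or by finite-dimensional observer-based controllers [3], [4]. For semilinear plants, the literature offers transfers between steady states [5], nonlinear backstepping [6], and state feedback results that are local or that use dissipation in the nonlinearity [7], [8]. Global results for Lipschitz or sector-bounded nonlinearities limit the size of the nonlinearity. Lhachemi and Prieur [1] proved that a linear observer-based controller is globally stabilizing if the sector is small enough. Subsequent designs use a nonlinear observer [10], $H_\infty$ methods [11], or full-order gains in higher dimensions [12], and their guarantees still require a small enough Lipschitz constant. Karafyllis and Krstic [9] showed that linear static boundary feedback cannot make the gain from a distributed source to the state arbitrarily small.

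The controller of [1] is linear and does not know the nonlinearity, which must stay close to a linear function at every amplitude. We ask at which amplitudes a linear controller really needs a restriction on the nonlinearity. For the boundary control configuration of [1], it needs one only at zero and at infinity. We measure these restrictions by two exponents $\gamma$ and $\alpha$, defined in (5) below, and find their critical values.

- If $\gamma<3/2$ and $\alpha<1/3$, one LTI controller handles a class of nonlinearities of any given size (Theorem 1). This covers a linear term plus a bounded Lipschitz term that vanishes at zero and is time-invariant and analytic, or Gevrey, near zero. Examples are $k\sin z$, $k\tanh z$, and Arrhenius kinetics. The controller can be taken in the observer-based form of [1] (Corollary 1). For time-invariant, uniformly Gevrey terms, the design also gives global setpoint regulation (Corollary 2).
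- If $\gamma>3/2$ or $\alpha>1/3$, then for a large enough size every strictly proper finite-dimensional LTI controller fails for some member of the class (Theorem 2).

To our knowledge, global stabilization by linear boundary feedback for arbitrary $k$ was not known even for the single nonlinearity $k\sin z$.

The mechanism is easiest to describe for a bounded nonlinearity that vanishes for $|z|\le1$. Take a bounded trajectory defined for all times. Starting from the sensor, let $b$ be the first point where $\sup_t|z|$ reaches $1$. All sources then lie between $b$ and the actuator, and a high-gain loop rejects them at $b$. So no such point exists. In general there are also weak sources between the sensor and $b$, which the loop strongly amplifies. Over a rescaled distance $D$, the loop can attenuate by nearly $\exp(-D^{2/3})$ towards the sensor, while it amplifies by about $\exp(D^2)$ in the other direction. The ratio of these two powers gives both critical exponents.

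Several tools are borrowed. The controller is a filtered plant inverse, as in disturbance observers [14], with a Gevrey filter, as in flatness-based control [15], [16]. Linear high-gain output feedback for finite-dimensional triangular systems appears in [13]. We use weighted Wiener amalgam norms [17] and an argument in the spirit of the sliding method [18]. The negative result uses Poisson integral constraints [20] and a doubling argument [19].

Section II collects notation and Sturm-Liouville estimates. Section III contains the design and the stability result. Section IV proves that the exponents are sharp. Examples and conclusions follow in Sections V and VI.

## II. Notation and Sturm-Liouville estimates

### A. Notation

For $s\in\mathbb C$ we set $\langle s\rangle=1+|s|$ and $\nu=\nu(s)=|\operatorname{Re}\sqrt s|$. Powers use the principal branch. We write $\log_+r=\log\max(1,r)$, $x\wedge\xi=\min(x,\xi)$, and $x\vee\xi=\max(x,\xi)$. The positive constants $c,C$ may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

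### B. Fundamental solutions

Fix $h_0,h_1\in\mathbb R$ and $\iota\in\{0,1\}$. Put $\mathcal Bv=v(1)$ if $\iota=0$, and $\mathcal Bv=v'(1)+h_1v(1)$ if $\iota=1$. For real $a\in L^\infty(0,1)$, consider the following solutions of $v''+av=sv$:

- $\phi_a(s,\cdot)$, with Cauchy data $(1,h_0)$ at $x=0$;
- $\psi_a(s,\cdot)$, with Cauchy data at $x=1$ equal to $(0,-1)$ if $\iota=0$ and $(1,-h_1)$ if $\iota=1$;
- $V_a(s,\cdot,\xi)$, with Cauchy data $(0,-1)$ at $x=\xi$.

We often omit $s$. Let $W_a(s)=\mathcal B\phi_a$. Since Wronskians are constant,
$$\mathcal BV_a(\cdot,\xi)=-\psi_a(\xi),\qquad W_aV_a(x,\xi)=\phi_a(\xi)\psi_a(x)-\phi_a(x)\psi_a(\xi).\tag{1}$$
The Volterra equations for these solutions [22, Ch. 1] give, uniformly for $a$ in a bounded set,
$$\begin{gathered}|\phi_a(x)|\le Ce^{x\nu},\qquad|\psi_a(x)|\le C\langle s\rangle^{(\iota-1)/2}e^{(1-x)\nu},\\ |V_a(x,\xi)|\le C\langle s\rangle^{-1/2}e^{|x-\xi|\nu},\qquad W_a(s)=\tfrac12s^{\iota/2}e^{\sqrt s}\big(1+O(|s|^{-1/2})\big).\end{gathered}\tag{2}$$
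The last relation holds as $s\to\infty$ in any right half-plane.

## III. Stabilization for nonlinearities of arbitrary size

### A. Problem setting and reduction

The plant is
$$\begin{aligned}&z_t=(p(x)z_x)_x+f(t,x,z),\\&\cos(\theta_1)z(t,0)-\sin(\theta_1)z_x(t,0)=0,\\&\cos(\theta_2)z(t,1)+\sin(\theta_2)z_x(t,1)=u(t),\\&y(t)=z(t,0),\end{aligned}\tag{3}$$
with $x\in(0,1)$, $\theta_1\in(0,\pi/2]$, $\theta_2\in[0,\pi/2]$, and $0<p\in C^2([0,1])$. This is the plant of [1, Sec. IV], with the linear reaction term included in $f$. Throughout, a *controller* is a system
$$\dot\zeta=A_c\zeta+B_cy,\qquad u=C_c\zeta,\qquad\zeta\in\mathbb R^N,\tag{4}$$
and we write $\mathcal C(s)=-C_c(sI-A_c)^{-1}B_c$.

Let $k\ge1$, $\gamma>1$, and $\alpha\in(0,1)$. The class $\mathcal F(k,\gamma,\alpha)$ consists of the measurable functions $f$ that are globally Lipschitz in $z$, uniformly in $(t,x)$, and satisfy, for all $(t,x,z)$,
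$$\Big|f(t,x,z)-\sum_{j=1}^{J-1}a_j(x)z^j\Big|\le k^Je^{J^\gamma}|z|^J\quad\text{for all }J\ge1,\tag{5a}$$
$$|f(t,x,z)-a_\infty(x)z|\le k\exp\big((\log_+|z|)^\alpha\big).\tag{5b}$$
The coefficients are measurable, depend on $f$, and obey $|a_j|\le k^je^{j^\gamma}$ and $|a_\infty|\le k$. They are unknown to the controller, and so is the Lipschitz constant. For $J=1$, (5a) is a sector condition of size $ek$.

**Remark 1.** Let $f=a_\infty(x)z+g$, with $a_\infty$ and $g$ bounded and $g$ uniformly Lipschitz in $z$. Suppose that for $|z|\le\rho\le1$ the function $g$ is independent of $t$, vanishes at $z=0$, and satisfies $|\partial_z^jg|\le k_0^{j+1}(j!)^\varsigma$ for some $\varsigma\ge1$. Then for any $\gamma,\alpha$ we have $f\in\mathcal F(k,\gamma,\alpha)$, with $k$ depending only on $\gamma$ and these bounds. Indeed, $(j!)^{\varsigma-1}\le Ce^{j^\gamma}$. So (5a) follows from Taylor's formula if $|z|\le\rho$, and from $|z|^j\le\rho^{-J}|z|^J$ for $j\le J$ otherwise. ∘

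Let $\ell_p=\int_0^1p^{-1/2}$. The Liouville transformation replaces $(t,x,z)$ by $(t/\ell_p^2,\ \ell_p^{-1}\int_0^xp^{-1/2},\ p^{1/4}z)$. After multiplying $u$ and $y$ by constants, it turns (3) into
$$z_t=z_{xx}+f(t,x,z),\qquad z_x(t,0)=h_0z(t,0),\qquad\mathcal Bz=u,\qquad y=z(t,0).\tag{6}$$
The new $f$ is a rescaling of the old one plus a linear term with a continuous time-invariant coefficient. Hence the transformation and its inverse map each $\mathcal F(k,\gamma,\alpha)$ into some $\mathcal F(k',\gamma,\alpha)$. It therefore suffices to prove our theorems for (6).

Let $Z=(z,\zeta)$ and $\mathcal H=L^2(0,1)\times\mathbb R^N$. Let $\mathcal X$ be $H^1(0,1)\times\mathbb R^N$, with the constraint $z(1)=C_c\zeta$ in the case of Dirichlet actuation. Denote by $\mathcal A_a$ the closed-loop operator on $\mathcal H$ for $f=a(x)z$.

Subtract $\beta_0(x)C_c\zeta$ from $z$, where $\beta_0$ is smooth, vanishes near $0$, and satisfies $\mathcal B\beta_0=1$. Then $\mathcal A_a$ becomes a self-adjoint operator, bounded above, plus a perturbation that is bounded from the form domain to $\mathcal H$. So $\mathcal A_a$ has compact resolvent and generates an analytic semigroup, with $\mathcal X$ as its fractional space of order $1/2$ [23, Sec. 1.4]. For each $Z(0)\in\mathcal X$, the nonlinear closed loop has a unique mild solution in $C(\mathbb R_+;\mathcal X)$.

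The eigenvalues of $\mathcal A_a$ are the zeros of the entire function
$$\det(sI-A_c)\big(W_a(s)+\mathcal C(s)\big).\tag{7}$$
Write $\mathcal C=Q/S$. The first component of $(s-\mathcal A_a)^{-1}(g,0)$ is $y\phi_a+\int_0^xV_a(x,\xi)g(\xi)\,d\xi$, where $y$ is determined by $S\mathcal Bz+Qy=0$. By (1), this component equals $\int_0^1K_a(s,x,\xi)g(\xi)\,d\xi$ with
$$K_a(s,x,\xi)=\frac{S\,\phi_a(x\wedge\xi)\psi_a(x\vee\xi)+Q\,V_a(x,\xi)\mathbf 1_{\xi<x}}{SW_a+Q}.\tag{8}$$

### B. Control design and weighted estimates for stability analysis

Fix $k\ge1$, $\delta>0$, $\gamma\in(1,3/2)$, and $\alpha\in(0,1/3)$. Both $1/\alpha$ and $\gamma/(\gamma-1)$ exceed $3$. We can therefore choose $A>2$, $B\in(0,2/3)$, and then $\beta\in(1/2,1)$, such that
$$A\alpha<B,\qquad A<\frac{B\gamma}{\gamma-1},\qquad\max\Big(\frac A{A-1},\frac B{1-B}\Big)<2\beta.\tag{9}$$
For $\operatorname{Re}s>0$ define
$$\Sigma(s)=c_\beta\int_0^s\exp(-v^\beta-v^{-\beta})\,\frac{dv}v,$$
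with $c_\beta$ such that $\Sigma(+\infty)=1$. Integration along rays gives
$$|\Sigma(s)|\le Ce^{-c|s|^{-\beta}},\qquad|1-\Sigma(s)|\le Ce^{-c|s|^\beta}.\tag{10}$$
Let $\Pi=\{\operatorname{Re}s\ge-\delta-2\}$ and $\tilde s=s+\delta+3$. For a large parameter $\kappa$, set
$$S_\kappa(s)=\Sigma(\tilde s/\kappa^2),\qquad E(s)=\tfrac12\tilde s^{\iota/2}e^{\sqrt{\tilde s}}.$$
We call a controller *admissible* if $\mathcal C=Q/S$, where $Q$ and $1-S$ are real strictly proper rational functions without poles in $\Pi$, the function $\det(sI-A_c)/S(s)$ has no zero in $\Pi$, and
$$\sup_\Pi\big(|S-S_\kappa|+|Q-E(1-S_\kappa)|\big)<e^{-2\kappa}.\tag{11}$$

Admissible controllers exist. The map $s\mapsto1/\tilde s$ sends $\Pi\cup\{\infty\}$ onto a closed disc. Since $\beta>1/2$, both $1-S_\kappa$ and $E(1-S_\kappa)$ tend to zero at infinity. They are thus uniform limits on $\Pi$ of real polynomials in $1/\tilde s$ without constant term. This gives $S=d_c/\tilde s^N$ and $Q=n_c/\tilde s^N$, with $d_c$ monic of degree $N>\deg n_c$. We realize $\mathcal C=n_c/d_c$ in controllable canonical form. Since $S_\kappa(0)=o(e^{-2\kappa})$, for large $\kappa$ we can also arrange $S(0)=0$ by adding a multiple of $1/\tilde s$ to $S$.

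In the rest of this subsection the controller is admissible and $\|a\|_\infty\le3k$. The constants do not depend on $\kappa$, on the controller, or on $a$.

On $\Pi$ we have $|S|\le C|\tilde s|^{1/2}/\kappa$ and $|W_a/E-1|\le C|\tilde s|^{-1/2}$. Therefore
$$\Big|\frac{SW_a+Q}E-1\Big|\le|S|\Big|\frac{W_a}E-1\Big|+Ce^{-2\kappa}\le\frac C\kappa\le\frac12\tag{12}$$
for large $\kappa$. By (7), $\mathcal A_a$ has no spectrum in $\Pi$, so
$$\|e^{t\mathcal A_a}\|_{\mathcal X\to\mathcal X}+t^{1/2}\|e^{t\mathcal A_a}\|_{\mathcal H\to\mathcal X}\le M_0e^{-(\delta+1)t}.\tag{13}$$
The number $M_0$ depends on the controller, but it can be chosen independently of $a$. Indeed, the sectorial estimates for large $|s|$ are uniform in $a$. On compact subsets of $\Pi$, the compact resolvent depends norm-continuously on $a$ in the weak-* compact ball $\|a\|_\infty\le3k$.

We now define the weights. For $r\in\mathbb R$ and $n\in\mathbb Z$, let
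$$\underline m(r)=\kappa(1+\kappa|r|)^{B-1},\qquad\overline m(r)=\kappa(1+\kappa|r|)^{A-1},\qquad\nu_n=(1+|n|/2)^{1/2}.$$
Let $m_n(r)$ be the point of $[\underline m(r),\overline m(r)]$ closest to $\nu_n$. Put
$$w_n(r)=\exp\int_0^rm_n,\qquad\Gamma(r)=\int_0^{|r|}\underline m,\qquad\Lambda(r)=\int_0^{|r|}\overline m,\qquad\varrho(r)=(1+\kappa|r|)^{-2}.$$
The last three functions depend only on $D=\kappa|r|$, and $\Gamma\sim D^B/B$, $\Lambda\sim D^A/A$ as $D\to\infty$. Moreover,
$$e^\Gamma\le w_n\le e^\Lambda\quad(r\ge0),\qquad e^{-\Lambda}\le w_n\le e^{-\Gamma}\quad(r\le0).\tag{14}$$

Fix $\chi\in C_c^\infty(-1,1)$ with $\sum_n\chi(\cdot-n)=1$, and let $\check\chi$ be its inverse Fourier transform. For a bounded function $v$ of time, set $P_nv=(e^{in\cdot}\check\chi)*v$ and
$$\|v\|_r=\sup_{t\in\mathbb R}\sum_nw_n(r)|P_nv(t)|.$$
If this norm is finite, then $v=\sum_nP_nv$ almost everywhere, so $\|v\|_{L^\infty}\le\|v\|_r/\inf_nw_n(r)$. For any bounded $v$, Parseval's identity for the $2\pi$-periodization of $\check\chi\,v(t-\cdot)$ gives
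$$\sum_n|P_nv(t)|^2\le C\|v\|_{L^\infty}^2.\tag{15}$$

**Lemma 1.** *Let $C_\chi=5\|\check\chi\|_{L^1}\ge1$. For $r\ge0$,*
$$\|v_1v_2\|_r\le C_\chi e^{-\Gamma(r)/2}\|v_1\|_r\|v_2\|_r.$$

**Proof.** The term $P_n(P_jv_1\,P_lv_2)$ vanishes unless $|n-j-l|\le2$. In that case assume, by symmetry, that $|l|\le|j|$. Then
$$\nu_n^2\le\nu_j^2+\nu_l^2\le(\nu_j+\nu_l/2)^2.$$
This implies $m_n\le m_j+m_l/2$ pointwise. Where $\nu_j\ge\overline m$, we simply have $m_n\le m_j$. Elsewhere $m_j\ge\nu_j$, $m_l\ge\nu_l$, and $m_n\le\max(\nu_n,\underline m)$.

By (14), $w_n\le w_jw_l^{1/2}\le e^{-\Gamma/2}w_jw_l$. It remains to bound each term by $|\check\chi|*|P_jv_1\,P_lv_2|$ and to sum over $j$, $l$, and the five values of $n$. □

For $b\in\mathbb R$ define
$$\mathcal N_n(x,\xi)=\frac{w_n(b-x)}{w_n(b-\xi)}\sup\big\{|K_a(s,x,\xi)|:\ |\operatorname{Re}s|\le1,\ |\operatorname{Im}s-n|\le3\big\}.$$

**Lemma 2.** *For large $\kappa$, uniformly in $b\in\mathbb R$, $n\in\mathbb Z$, and $x,\xi\in[0,1]$,*
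$$\mathcal N_n(x,\xi)\le C(\kappa^{-1}+\mathbf 1_{\xi<x}),\qquad\int_0^1\Big(\sum_n\mathcal N_n(x,\xi)^2\Big)^{1/2}\varrho(b-\xi)\,d\xi\le C\kappa^{-1/2}.$$

**Proof.** Let $I$ be the interval with endpoints $b-x$ and $b-\xi$, and let $\ell=|x-\xi|\le1$. On the rectangle defining $\mathcal N_n$ we have $\nu(s)=\nu_n+O(1)$ and $|\tilde s|\asymp\nu_n^2$. By (2), (8), and (10)–(12), $\mathcal N_n\le C\nu_n^{-1}(X_n+Y_n)$, where
$$X_n=\big(e^{-c(\kappa/\nu_n)^{2\beta}}+e^{-2\kappa}\big)\exp\int_I(m_n-\nu_n),$$
$$Y_n=\mathbf 1_{\xi<x}\big(e^{-c(\nu_n/\kappa)^{2\beta}}+e^{-\nu_n}\big)\exp\int_I(\nu_n-m_n).$$
If $m_n(r)>\nu_n$, then $m_n(r)=\underline m(r)\le\kappa$ and $1+\kappa|r|<(\kappa/\nu_n)^{1/(1-B)}$. If $m_n(r)<\nu_n$, then $1+\kappa|r|<(\nu_n/\kappa)^{1/(A-1)}$. Hence
$$\int_I(m_n-\nu_n)\le\min\Big\{\kappa,\ \frac2B\Big(\frac\kappa{\nu_n}\Big)^{\frac B{1-B}}\Big\},\qquad\int_I(\nu_n-m_n)\le\min\Big\{\ell\nu_n,\ 2\Big(\frac{\nu_n}\kappa\Big)^{\frac A{A-1}}\Big\}.$$
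The last inequality in (9) now yields
$$X_n\le C\min(1,\nu_n/\kappa),\qquad Y_n\le C\mathbf 1_{\xi<x}\big(\min(1,\kappa/\nu_n)+e^{-(1-\ell)\nu_n}\big).$$
This proves the first estimate.

Let $\nu_*=2\kappa(1+\kappa+\kappa|b-\xi|)^{A-1}$. If $\nu_n\ge\nu_*$, then $m_n\le\nu_n/2$ on $I$, so $X_n\le2e^{-\ell\nu_n/2}$. Since $\nu_n^2=1+|n|/2$, summation gives
$$\sum_n\mathcal N_n^2\le C\log\nu_*+C\log\frac1{\ell(1-\ell)}.$$
Thus $\int_0^1\sum_n\mathcal N_n^2\,\varrho(b-\xi)\,d\xi\le C$. As $\int_{\mathbb R}\varrho=2/\kappa$, the second estimate follows from the Cauchy-Schwarz inequality. □

The next lemma excludes bounded trajectories defined for all times.

**Lemma 3.** *Let $\kappa$ be large enough. Let $Z:\mathbb R\to\mathcal X$ be a bounded mild solution of (4), (6), with $f$ replaced by a source $F(t,x)$. Suppose that (5) holds almost everywhere for the pair $(F(t,x),z(t,x))$, with coefficients bounded as in the definition of $\mathcal F(k,\gamma,\alpha)$. Then $Z=0$.*

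**Proof.** Take $a=a_\infty$ and $g=F-az$, which is bounded. By (13),
$$Z(t)=\int_0^\infty e^{t'\mathcal A_a}(g(t-t',\cdot),0)\,dt'.$$
Choose $\chi_1\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. Then $P_nz$ is obtained from $P_ng$ by applying the Fourier multiplier $\chi_1(\omega-n)K_a(i\omega,x,\xi)$ and integrating in $\xi$. Cauchy's estimates and two integrations by parts in $\omega$ give
$$w_n(b-x)|P_nz(t,x)|\le C\int_{\mathbb R}\int_0^1\mathcal N_n(x,\xi)\,w_n(b-\xi)|P_ng(t',\xi)|\,\frac{d\xi\,dt'}{1+(t-t')^2}.$$
Set $\varphi_b(x)=\|z(\cdot,x)\|_{b-x}$ and $\Phi(b)=\sup_x\varphi_b(x)$. Suppose that $g=g_1+g_2$ with
$$\sup_nw_n(b-\xi)\,|g_2(t,\xi)|\le M_1\varrho(b-\xi).$$
We sum over $n$. For $g_1$ we use the first estimate of Lemma 2. For $g_2$ we use the Cauchy-Schwarz inequality, (15), and the second estimate. The result is
$$\varphi_b(x)\le C\int_0^1(\kappa^{-1}+\mathbf 1_{\xi<x})\|g_1(\cdot,\xi)\|_{b-\xi}\,d\xi+CM_1\kappa^{-1/2}.\tag{16}$$

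Taking $g_1=0$ shows that $\Phi(b)$ is finite for every $b$. The logarithmic derivative of each weight lies between $\underline m$ and $\overline m$. The function $\overline m$ is locally bounded, and $\underline m$ is not integrable on either half-line. So if $z\ne0$, then $\Phi$ is continuous and increases from $0$ to $+\infty$. In particular, there is $b$ with
$$\Phi(b)=\eta:=1/(2kC_\chi).$$
We show that this is impossible. Write $r=b-\xi$, and evaluate $w_n,\Gamma,\Lambda,\varrho$ at $r$.

*Case $r<0$.* Take $g_1=0$. By (14), $|z|\le e^\Lambda$. Then (5b) and $A\alpha<B$ give
$$w_n|g_2|\le k\exp(\Lambda^\alpha-\Gamma)\le C\varrho.$$

*Case $r\ge0$.* Take
$$J=1+\big\lfloor(\Gamma/4)^{1/(\gamma-1)}\big\rfloor,\qquad g_1=\sum_{j=1}^{J-1}a_jz^j-a_\infty z.$$
For $2\le j<J$ we have $j^\gamma\le j\Gamma/4\le(j-1)\Gamma/2$. Lemma 1 then gives
$$\|a_jz^j\|_r\le k^j(C_\chi\eta)^{j-1}\varphi_b(\xi)=k\,2^{1-j}\varphi_b(\xi).$$
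Hence $\|g_1(\cdot,\xi)\|_r\le5k\varphi_b(\xi)$.

Since $k|z|\le e^{-\Gamma}$, (5a) gives $|g_2|\le\exp(J^\gamma-J\Gamma)$. If $\Gamma\ge4$, then $J^{\gamma-1}\le\Gamma/2$, and the second inequality in (9) yields
$$w_n|g_2|\le\exp\big(\Lambda-c\,\Gamma^{\gamma/(\gamma-1)}\big)\le C\varrho.$$
If $\Gamma<4$, then $J=1$ and $\kappa r\le C$, so again $w_n|g_2|\le C\varrho$.

Inserting these bounds into (16), we obtain
$$\varphi_b(x)\le C\int_0^x\varphi_b(\xi)\,d\xi+C\kappa^{-1/2},$$
with $C$ independent of $\kappa$, $b$, and $Z$. Gronwall's inequality gives $\eta\le C\kappa^{-1/2}$, which is false for large $\kappa$. Therefore $z=0$. By (5a) we get $g=0$, and so $Z=0$. □

### C. Stability result

**Theorem 1.** *Let $\theta_1\in(0,\pi/2]$, $\theta_2\in[0,\pi/2]$, and $0<p\in C^2([0,1])$. Let $\gamma\in(1,3/2)$ and $\alpha\in(0,1/3)$. For any $k\ge1$ and $\delta>0$, there exist a controller (4) and $M>0$ with the following property. For every $f\in\mathcal F(k,\gamma,\alpha)$ and every initial condition in $\mathcal X$, the trajectory of (3)–(4) satisfies*
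$$\|z(t,\cdot)\|_{H^1}+|\zeta(t)|\le Me^{-\delta t}\big(\|z(0,\cdot)\|_{H^1}+|\zeta(0)|\big),\qquad t\ge0.\tag{17}$$
*In the coordinates (6), every admissible controller with $\kappa$ large enough has this property.*

**Proof.** Fix such a controller, and let $\|Z\|$ denote the norm in (17). Uniformly over the class, (5b) gives $|f-a_\infty z|\le\varepsilon|z|+C_\varepsilon$ for every $\varepsilon>0$, and (5a) gives $|f-a_1z|\le C|z|^2$. Apply Duhamel's formula and (13), first with $a=a_\infty$ and then with $a=a_1$. This gives $R\ge1$ and $r_0\in(0,1)$, independent of $f$, such that
$$\|Z(t)\|\le R\big(e^{-\delta t}\|Z(0)\|+1\big),\tag{18}$$
$$\|Z(t)\|\le Re^{-\delta t}\|Z(0)\|\quad\text{if }\|Z(0)\|\le r_0.\tag{19}$$
The class is invariant under forward time shifts, so both estimates hold from any initial time.

We claim that there is $t_*$ such that no trajectory, for any $f$ in the class, stays in $\{r_0\le\|Z\|\le2R\}$ for a time $t_*$. Otherwise, after time shifts, there are trajectories $Z_n$ with nonlinearities $f_n$ that stay in this set on $[-n,n]$. Their sources $f_n(t,x,z_n)$ are uniformly bounded. By parabolic smoothing, a subsequence converges in $\mathcal X$, locally uniformly in time, to a bounded $Z$ with $\|Z(0)\|\ge r_0$. Along a further subsequence, the sources and all the coefficients in (5) converge weak-*. The inequalities (5) pass to the limit because $z_n\to z$ locally uniformly. This contradicts Lemma 3.

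If $\|Z(0)\|\le r_0$, then (17) follows from (19). Otherwise put $t_0=\delta^{-1}\log(\|Z(0)\|/r_0)$. By (18), $\|Z(t)\|\le2R$ for $t\ge t_0$. Hence $\|Z(t_1)\|\le r_0$ for some $t_1\le t_0+t_*$. For $t\le t_1$ we have
$$1\le r_0^{-1}e^{\delta t_*}e^{-\delta t}\|Z(0)\|,$$
so (18) gives (17) on $[0,t_1]$. Estimate (19) extends it to $t\ge t_1$. □

Rewriting a compensator in observer-based form is a known technique [21]. Here it shows that the architecture of [1] suffices.

**Corollary 1.** *The controller in Theorem 1 can be chosen in the form of [1, Sec. IV-B], for any nominal linear plant, with suitable orders $N_0$, $N=N_0+1$ and suitable gains $K,L$.*

**Proof.** We use the original units and the modal notation of [1]. That controller is the standard observer-based controller for the minimal triple $(A_0,\mathfrak B_0,C_0)$, fed with $y-R_Nu$, where
$$R_N(s)=\frac{\phi_N(0)\beta_N}{s+\lambda_N-q_c}+\epsilon_N,\qquad\epsilon_N=\sum_{n\le N}\phi_n(0)b_n.$$
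Here $\phi_n(0)=O(1)$, $\beta_n=O(\sqrt{\lambda_n})$, and the $b_n$ are the modal coefficients of a multiple of $x^2$. The increments of $\epsilon_N$ tend to zero. The Abel means $\sum_ne^{-\lambda_nt}\phi_n(0)b_n$ also tend to zero as $t\downarrow0$, by continuity of the heat flow at the Robin end. Hence $\epsilon_N\to0$ along a sequence of odd $N$. Along this sequence, $R_N\to0$ uniformly on $\Pi$.

Take the admissible controller $n_c/d_c$ constructed above. Multiply both polynomials by a power of $\tilde s$ so that $\deg d_c=N_0$, and take $d_c$ monic. Write $C_0(sI-A_0)^{-1}\mathfrak B_0=n_0/d_0$ with $d_0$ monic. Since $N_0$ is even, $d_0d_c+n_0n_c$ is a product of two real monic polynomials of degree $N_0$. Assign them as the characteristic polynomials of $A_0+\mathfrak B_0K$ and $A_0-LC_0$.

By the separation principle and the coprimeness of $n_0,d_0$, the resulting observer-based controller has numerator $n_c$ and denominator $d_c$. Feeding it with $y-R_Nu$ replaces $S$ by $S-QR_N$ and gives the characteristic polynomial $(s+\lambda_N-q_c)(d_c-n_cR_N)$. Since (11) is strict, this controller is admissible for large $N$ in our sequence. □

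**Corollary 2.** *Let $p,\theta_1,\theta_2$ be as in Theorem 1, and fix $k_0,\varsigma\ge1$ and $\delta>0$. There is one controller (4) with the following property. Let $f=a_\infty(x)z+g(x,z)$ be measurable, with $|a_\infty|\le k_0$ and $|\partial_z^jg|\le k_0^{j+1}(j!)^\varsigma$ for all $j\ge0$ and $z\in\mathbb R$. Let $y_e\in\mathbb R$, and feed the controller with $y-y_e$. Then the closed loop has an equilibrium with output $y_e$, and the deviation from it satisfies (17), with $M$ independent of $f$ and $y_e$.*

**Proof.** Solving the stationary equation from $x=0$ gives a profile $z_e$ with $z_e(0)=y_e$, and a corresponding input $u_e$. Use the canonical realization above with $S(0)=0$. By (12), $Q(0)\ne0$. So there is $\zeta_e$ with $A_c\zeta_e=0$ and $C_c\zeta_e=u_e$. The deviation obeys (3)–(4) with the nonlinearity $f(x,z_e(x)+z)-f(x,z_e(x))$. By Remark 1, all these functions lie in one class to which Theorem 1 applies. □

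## IV. Sharpness of the two exponents

### A. Problem setting and constraints on the linear loop

We keep the coordinates (6). Suppose that for every integer $k\ge2$ we are given a controller such that
$$\mathcal A_a\text{ has no eigenvalue in }\operatorname{Re}s\ge0\quad\text{whenever }\|a\|_\infty\le k.\tag{20}$$
In this section the constants are independent of $k$. Write $\phi,\psi,W$ for $\phi_0,\psi_0,W_0$, and now set
$$S=\frac W{W+\mathcal C},\qquad T=1-S.$$
These functions are holomorphic in $\operatorname{Re}s\ge0$. Taking $Q=WT$ in (8) and using (1) gives
$$K_0(s,x,\xi)=\frac{\phi(x\wedge\xi)\psi(x\vee\xi)}W-T\,\frac{\phi(x)\psi(\xi)}W.\tag{21}$$
For $0<|q|\le2$, let $H_q(s)=(W(s)-W(s-q))/W'(s)$. The functions $\phi,\psi,W$ are explicit combinations of hyperbolic functions. Their formulas give $s_0\ge1$ such that, for $\operatorname{Re}s>s_0$ and $x,\xi\in[1/8,7/8]$, we have $WW'\ne0$ and
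$$\Big|\frac{H_q(s)}q-1\Big|\le\frac1{10},\qquad\Big|\frac{\phi(x)\psi(\xi)}W\Big|\asymp|s|^{-1/2}e^{(x-\xi)\nu}.\tag{22}$$
Put $s_1=s_0+1$ and $\mathcal L=\{\operatorname{Re}s=s_1+1\}$.

**Lemma 4.** *Under (20), there are $m,C\ge1$ such that*
$$|S(s)|+|T(s)|\le C|s|^m\quad\text{for }\operatorname{Re}s\ge s_1.\tag{23}$$
*Define $\sigma$ and $\tau$ by*
$$e^\sigma=\sup_{\mathcal L}|T||s|^{-m}e^{\nu/4},\qquad e^{-\tau}=\sup_{\mathcal L}|S||s|^{-m}e^{-\nu}.$$
*Then $\sigma\to\infty$ as $k\to\infty$, and $\tau\le\sigma^{1/3}\log\sigma$ for large $k$.*

**Proof.** Let $U=W'/(W+\mathcal C)$. Condition (20) for the constant potential $q$ gives $UH_q\ne1$. For real $s>s_0$, the values $H_q(s)$ cover $[-1,1]\setminus\{0\}$, so $|U(s)|<1$.

Given $s'$ with $\operatorname{Re}s'>s_0$, take $q=1/\max(1,|U(s')|)$. The function
$$\frac{U-1/H_{2q}}{1/H_q-1/H_{2q}}$$
is holomorphic in $\operatorname{Re}s>s_0$ and omits $0$ and $1$. By (22), its modulus at $s'$ is at most $5$. Schottky's theorem [24] bounds any such function by an absolute constant on the hyperbolic ball of radius one about $s'$. On that ball, therefore,
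$$\max(1,|U|)\le C\max(1,|U(s')|).$$
A point $s$ with $\operatorname{Re}s\ge s_1$ is reached from $s_1$ by $O(\log|s|)$ such balls. Since $S=UW/W'$ and $W/W'=O(|s|^{1/2})$, this proves (23).

Next fix a real $s>s_1$. For $j=1,2$, let $a=s+4j^2\pi^2$ on $(0,1/2)$ and $a=-k$ on $(1/2,1)$. Then $\phi_a(s,1/2)=(-1)^j$, so $(-1)^jW_a(s)\to+\infty$ as $k\to\infty$. Thus the intervals $\{W_a(s):\|a\|_\infty\le k\}$ exhaust $\mathbb R$. By (20), $1+S(W_a/W-1)$ never vanishes for these potentials, which forces $S(s)\to0$. By (23) and Vitali's theorem, $T\to1$ pointwise on $\mathcal L$, and hence $\sigma\to\infty$. Each $\sigma$ is finite, because $T=O(e^{-\nu})$ for a fixed controller.

Finally, we use the two-constants theorem [24]. It says that a holomorphic function bounded by $C\ge1$ in a half-plane, and by $\varepsilon$ on a boundary set of harmonic measure $\omega$ at a given point, is at most $C\varepsilon^\omega$ at that point.

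On $\mathcal L$ we have $\sqrt{|s|/2}\le\nu\le\sqrt{|s|}$. So $|T/s^m|\le e^{-\sigma}$ where $|\operatorname{Im}s|\ge128\sigma^2$. At the point $s_X=s_1+1+X$, with $1\le X\le\sigma^2$, this set has harmonic measure at least $cX/\sigma^2$. Hence $|T(s_X)|\le CX^me^{-cX/\sigma}$. Choosing $X=C'\sigma\log\sigma$ with $C'$ large gives $|S(s_X)|\ge1/2$.

We may assume that $\tau$ is large. Then $|S/s^m|\le e^{-\tau/2}$ on the part of $\mathcal L$ where $|\operatorname{Im}s|\le\tau^2/8$. This set has harmonic measure at least $c\min(1,\tau^2/X)$ at $s_X$. Therefore $\tau\min(1,\tau^2/X)\le C\log X$, which gives $\tau\le C(\sigma\log^2\sigma)^{1/3}$. □

Let $\mathcal K(t,x,\xi)$ be the inverse Laplace transform of $K_0$. This is the impulse response of the linear loop with $a=0$. Distances in $(t,x,\xi)$ are taken in the maximum norm.

**Lemma 5.** *Assume (20) and fix $\theta\in(1/3,1)$. For large $k$ there are $\mu\ge\sigma/2$, points $x_1\in[3/16,5/16]$ and $x_2\in[11/16,13/16]$, and times $t_\pm>h:=\exp(-\mu^\theta)$ with the following properties.*

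1. *Within distance $h$ of $(t_+,x_2,x_1)$, $\mathcal K$ has constant sign and $|\mathcal K|\ge e^\mu/2$.*
2. *Within distance $h$ of $(t_-,x_1,x_2)$, $\mathcal K$ has constant sign and $|\mathcal K|\ge2h$.*
3. *A source bounded by $1$ and supported in a square $[t,t+h]\times[x_i,x_i+h]$ produces a response bounded by $1$ on that square.*

**Proof.** For distinct $x,\xi\in[1/8,7/8]$, (21) decays exponentially in $\nu$ on $\operatorname{Re}s\ge0$. So in this region $\mathcal K$ is smooth for $t\in\mathbb R$, vanishes for $t\le0$, and solves $2\mathcal K_t=\mathcal K_{xx}+\mathcal K_{\xi\xi}$. For each controller it is bounded where $|x-\xi|\ge1/4$.

By (21) and (22), $\sup_{\mathcal L}|K_0(s,3/4,1/4)|\ge ce^\sigma-C$. Hence $|\mathcal K(t,3/4,1/4)|=e^{\mu_0}$ for some $t$ and some $\mu_0\ge\sigma/2$.

Starting there, repeat the following step. If $|\mathcal K|=e^{\mu_i}$ at the current point, and $|\mathcal K|>e^{\mu_i+1}$ at some point within distance $\mu_i^{-2}$, move to that point. For large $k$ the sum of these radii is below $1/16$. The process stops because $\mathcal K$ is bounded. It ends at a point $(t_+,x_2,x_1)$ where $|\mathcal K|=e^\mu$, and where $|\mathcal K|\le e^{\mu+1}$ within distance $\mu^{-2}$. Interior estimates for the heat equation bound the first derivatives by $C\mu^4e^\mu$ within half that distance. Since $h\mu^4\to0$, property 1 follows.

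For $\xi-x\ge1/4$ we have $K_0=S\phi(x)\psi(\xi)/W$. By (22), (23), and Fourier inversion on $\operatorname{Re}s=s_1$, the function $e^{-s_1t}\mathcal K$ is Lipschitz in this region, uniformly in $k$. Moreover,
$$\sup_te^{-s_1t}|\mathcal K(t,x_1,x_2)|\ge\sup_{\mathcal L}|K_0(s,x_1,x_2)|\ge ce^{-\tau}.$$
Lemma 4 and $\theta>1/3$ give $h=o(e^{-\tau})$. This proves property 2. Both times exceed $h$, since $\mathcal K=0$ for $t\le0$.

The first term in (21) is the open-loop resolvent kernel. By the maximum principle, it contributes at most $Ch$ to the response in property 3. For $t\le h$ and $|x-\xi|\le h\le1/\sigma$, the inverse transform of the second term is bounded by
$$C\int_{\mathcal L}|s|^m\min(1,e^{\sigma-\nu/4})\,e^{h\nu}\,|ds|\le C\sigma^{2m+2}.$$
The response is thus at most $Ch+C\sigma^{2m+2}h^2$, which tends to zero. □

### B. Non-stabilizability result

**Theorem 2.** *Let $\theta_1\in(0,\pi/2]$, $\theta_2\in[0,\pi/2]$, and $0<p\in C^2([0,1])$. Let $\gamma>1$ and $\alpha\in(0,1)$, with $\gamma>3/2$ or $\alpha>1/3$. There exists $k\ge1$ such that, for every controller (4) of any order, some $f\in\mathcal F(k,\gamma,\alpha)$ gives a trajectory of (3)–(4) that does not tend to zero.*

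**Proof.** Suppose, on the contrary, that for every $k$ some controller makes all trajectories tend to zero for the whole class. The class contains $a(x)z$ for $\|a\|_\infty\le k$, so (20) holds and Lemma 5 applies.

We first show that, for suitable $\theta$ and large $k$, there are positive numbers $\rho_1,\rho_2,v_1,v_2$ with
$$v_i\le\rho_i,\qquad v_1e^\mu h^2\ge12\rho_2,\qquad v_2h^3\ge3\rho_1,\tag{24}$$
$$v_i\le e^{J^\gamma}\rho_i^J\quad(J\ge1),\qquad v_i\le\exp\big((\log_+\rho_i)^\alpha\big).\tag{25}$$

If $\gamma>3/2$, then $\gamma'=\gamma/(\gamma-1)<3$. Choose $\theta\in(1/3,1/\gamma')$ and
$$\rho_2=v_2=1,\qquad\rho_1=h^3/3=:e^{-L},\qquad v_1=\exp(-L^{\gamma'}).$$
Then (24) holds because $L^{\gamma'}=o(\mu)$, and (25) follows from Young's inequality $JL\le J^\gamma+L^{\gamma'}$.

If $\alpha>1/3$, choose $\theta\in(1/3,\alpha)$ and
$$\rho_1=v_1=1,\qquad\rho_2=e^{\mu/2},\qquad v_2=3h^{-3}.$$
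Then (24) and (25) hold because $\mu^\theta=o(\mu^\alpha)$.

We now build a sequence of pulses that alternate between the two sites. Extend $x_i,\rho_i,v_i$ with period two in $i$. Let $t_1=0$. Let $t_{i+1}-t_i$ equal $t_+$ for odd $i$ and $t_-$ for even $i$. The squares $R_i=[t_i,t_i+h]\times[x_i,x_i+h]$ occupy disjoint time intervals.

Take $\zeta(0)=0$ and an initial profile in $C_c^\infty(0,1)$ that is positive on $[1/8,7/8]$. Let $z^0$ be the resulting response of the linear loop with $a=0$. It is continuous, and analytic in $t>0$, so it is nonzero almost everywhere on $R_1$. After scaling the initial profile, $|z^0|\ge3\rho_1$ on at least half of $R_1$.

Suppose that $z^{i-1}$ is defined and that
$$E_i=\{(t,x)\in R_i:\ |z^{i-1}(t,x)|\ge3\rho_i\}$$
has measure at least $h^2/2$. Let $\Delta_i$ be the response to the source $v_i\mathbf 1_{E_i}$. By properties 1 and 2 and (24), $|\Delta_i|\ge3\rho_{i+1}$ throughout $R_{i+1}$. Pointwise, $\max_\pm|z^{i-1}\pm\Delta_i|\ge|\Delta_i|$. So there is a sign $\varepsilon_i$ for which $z^i=z^{i-1}+\varepsilon_i\Delta_i$ satisfies $|z^i|\ge3\rho_{i+1}$ on at least half of $R_{i+1}$. This continues the induction.

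By causality, $z^i$ is eventually independent of $i$ on each bounded time interval. Call the limit $z$. Property 3 gives $|z|\ge3\rho_i-v_i\ge2\rho_i$ on $E_i$. Define, for $w\in\mathbb R$,
$$f(t,x,w)=\sum_{i\ge1}\varepsilon_iv_i\mathbf 1_{E_i}(t,x)\min\big\{1,\max(0,|w|/\rho_i-1)\big\}.$$
This function is $1$-Lipschitz in $w$. By (25) it belongs to $\mathcal F(k,\gamma,\alpha)$, with all coefficients zero. Along $z$ it equals the sum of the sources used in the construction. So $z$ is a trajectory of the nonlinear closed loop, and it does not tend to zero. This is a contradiction. □

**Remark 2.** Theorem 2 concerns one controller for the whole class. The nonlinearity that defeats a given controller is either linear and time-invariant, or time-varying. The theorem does not exclude designs tailored to one known $f$, or nonlinear or time-varying controllers. ∘

## V. Illustration

The example of [1] has $p=1$, $\theta_1=\pi/5$, $\theta_2=0$, and nominal reaction $5z$. With boundary control and an observer of order six, [1, Table I] certifies sectors of size up to $2.27$ around that reaction. By Remark 1 and Corollary 1, the same architecture, with other orders and gains, globally stabilizes
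$$f(t,x,z)=5z+k_f\sin z+g(t,x,z)$$
for any given $k_f$. Here $g$ may be any unknown function that is uniformly Lipschitz in $z$, obeys a given bound, and vanishes on a given neighborhood of $z=0$. The two classes are not nested, since [1] allows small time-varying linear terms and (5) does not.

As a second example, consider the Arrhenius reaction
$$f(z)=-c_1z+c_2\big(G(1+z)-G(1)\big),$$
where $c_3>0$, $G(r)=e^{-c_3/r}$ for $r>0$, and $G(r)=0$ otherwise. Cauchy's estimate on the disc of radius $r/2$ about $r$ gives $|G^{(j)}|\le(3/c_3)^j(j!)^2$ on $\mathbb R$. By Corollary 2, for any values of $c_1,c_2,c_3$, one linear controller globally regulates the measured output to every constant setpoint.

These are existence statements. No estimate of the controller order, of the gains, or of the overshoot $M$ is given, and all three may be very large.

## VI. Conclusion

For a 1-D reaction-diffusion PDE controlled at one end and measured at the other, linear finite-dimensional output feedback handles unknown nonlinearities of any size in the classes (5) when $\gamma<3/2$ and $\alpha<1/3$. Neither threshold can be raised for controllers of the form (4). The critical values themselves remain open. It is also open whether the thresholds stay the same when the nonlinearity is required to be time-invariant.
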